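\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newcommand{\XCal}{\mathcal{X}}
\newcommand{\YCal}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asp}{Assumption}[section]

\title{Computational Feasibility of Transfer Learning:\\
The Optimal Rate in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Gu and Guo formulated transfer learning as the joint optimization of an input transport and an output transport around a frozen model, and studied when an optimum exists. This paper asks how many target examples a polynomial-time learner needs in order to predict as well as that optimum. The input transport is assembled from $N$ pieces of a given library, and the output transport is a linear or kernel head. Finding the optimal pair is NP-hard. Nevertheless, for every pretrained model, target distribution and convex Lipschitz loss, a convex program competes with all transports and unit-norm heads at the rate $\tilde O(\sqrt{(\tr\Sigma+N\|\Sigma\|_F)/n})$, where $\Sigma$ is the second moment of the transferred features. With unlimited time, the Frobenius norm improves to the operator norm. We prove matching lower bounds for both terms in $N$, separately for each pretrained model. The one for the operator norm is unconditional, and the one for the Frobenius norm assumes the bipartite planted clique conjecture. For classification with $K$ whitened features, about $K+N$ examples suffice statistically, while polynomial time costs about $K+N\sqrt K$.
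\end{abstract}

\section{Introduction}

Transfer learning reuses a model trained on a source task to solve a target task with few examples. Often the model is frozen, and only what goes into it and what comes out of it can be changed. Cao, Gu and Guo \cite{cgg} describe this practice in three steps: transport the target input to the source domain, apply the pretrained model, and transport the output to the target labels. They call transfer learning feasible if the target loss attains its minimum over the two transports, and give sufficient conditions for this. Linear probing and model reprogramming \cite{elsayed} both have this form.

The statistical side of the procedure has received growing attention. A transfer risk is introduced in \cite{cggr}. Rates are derived in \cite{cgtw} when both transports are optimal transport maps and the gradient of the pretrained model is bounded above and below. Output transformations are studied in \cite{du}, heads on a learned representation in \cite{tripuraneni}, and adapters inserted in a pretrained model in \cite{fukuchi}. Closest to our setting, \cite{ye} shows for hard-label source models that the sample complexity of joint empirical risk minimization is the sum of an input term and an output term.

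That guarantee presupposes that the joint minimization can be carried out. Either transport may be easy to fit once the other is fixed, but the joint problem is not convex, and a black-box model offers no structure to exploit. This leaves a basic part of the feasibility question open. Can an efficient learner match the optimal pair of transports, and with how much data?

\paragraph{Our work.}
We answer this question for input transports assembled from $N$ pieces of a finite library and for heads in a Hilbert space. Let $\Sigma$ be the second moment of the features that reach the head. For heads of unit norm, the excess risk with $n$ examples is $\sqrt{V/n}$ up to logarithms, with $V$ as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Learner & $V$ & \\
\midrule
a separate head on each piece & $N\tr\Sigma$ & standard Rademacher bound\\
polynomial time & $\tr\Sigma+N\|\Sigma\|_F$ & Theorems \ref{thm:poly} and \ref{thm:lower}(b)\\
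unlimited time & $\tr\Sigma+N\|\Sigma\|_{\op}$ & Theorems \ref{thm:stat} and \ref{thm:lower}(a)\\
\bottomrule
\end{tabular}
\end{center}
The middle row is the main result. Its upper bound assumes nothing about the pretrained model or the target distribution. The transports need not be identifiable, the model need not be well specified, and the learner is told neither $N$, the partition, nor $\Sigma$. The lower bounds do not rely on a specially built model. They start from any given model with centered features and construct hard target tasks in which the input transport merely selects a crop. On these tasks the price of efficient computation, in examples, is the ratio $\|\Sigma\|_F/\|\Sigma\|_{\op}$ once $N$ is large.

The proofs build on several earlier ideas. The convex program combines the entrywise relaxation of sparse principal component analysis \cite{daspremont,berthet} with transductive kernel learning \cite{lanckriet}, and is analyzed through a Rademacher chaos as in \cite{ying}. Trading examples for time by enlarging the hypothesis class appears in \cite{daniely,barak}. Pairwise comparisons between groups of data are used for multireference alignment in \cite{bandeira} and for separated mixtures of regressions in \cite{kong}, where a square-root threshold also occurs. The lower bound belongs to the line of planted clique reductions in \cite{berthet,mawu,bbh,bb}, and takes its conversion of bits to Gaussians from \cite{mawu,bbh}.

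\section{Mathematical framework}

We use the three-step procedure of \cite{cgg}, and begin with examples that motivate our classes of transports.

\subsection{Examples of transfer learning}

\paragraph{Image classification.}
Target images come from $N$ cameras or sites. Each site needs its own preprocessing, chosen from a list of crops, rotations, scalings and color maps. A frozen network extracts features, and one classifier layer serves all the sites.

\paragraph{Large language models.}
Queries fall into $N$ types, and each type is given one of many candidate prompts. A common head reads the embedding returned by the frozen model.

\paragraph{Domain adaptation.}
The target input is a smooth deformation of a source input. On a small cube, the map that undoes the deformation is close to one of finitely many polynomials.

\subsection{The transfer learning problem}

\paragraph{Source and target tasks.}
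The source task enters only through a measurable pretrained model $f:\XCal_S\to\YCal_S$, which the learner can evaluate. The target task is an arbitrary law of $(X,Y)\in\XCal_T\times\YCal_T$. The risk of $g:\XCal_T\to\R$ is $\LL(g)=\E\,\ell(Y,g(X))$, where $\ell(y,\cdot)$ is convex and $1$-Lipschitz and $\E|\ell(Y,0)|<\infty$. The logistic, hinge and absolute losses are examples.

\begin{defn}[Input transports]
A \emph{piece} $u=(C_u,\tau_u)$ consists of a measurable region $C_u\subset\XCal_T$ and a measurable map $\tau_u:C_u\to\XCal_S$. Fix a \emph{library} of $A$ pieces. An input transport $T\in\T^X$ is a set of pieces whose regions partition $\XCal_T$. It acts as $\tau_u$ on $C_u$, and $N(T)$ is its number of pieces. We assume $\T^X\ne\emptyset$.
\end{defn}

Regions in the library may overlap, so the partition is part of what is learned.

\begin{defn}[Output transports]
Fix $B\ge1$ and a measurable map $\psi$ from $\XCal_T\times\YCal_S$ to the unit ball of a separable Hilbert space. The output transports are the maps $(x,y)\mapsto\langle\theta,\psi(x,y)\rangle$ with $\|\theta\|\le B$.
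\end{defn}

Linear probing is the case $\psi(x,y)=y$. A general $\psi$ gives a kernel head, which may read the target input as in \cite{cgg}. Write
\[
\phi_T(x)=\psi\bigl(x,f(T(x))\bigr),\qquad
g_{T,\theta}=\langle\theta,\phi_T\rangle,\qquad
\Sigma_T=\E\,\phi_T(X)\otimes\phi_T(X).
\]
The optimization problem of \cite{cgg} becomes
\begin{equation}\label{eq:tl}
\LL^*=\min_{T\in\T^X,\ \|\theta\|\le B}\LL(g_{T,\theta}).
\end{equation}

\paragraph{Learners.}
A learner receives $n$ independent examples and a query $x$, and returns a number $\hat g(x)$. It may be randomized, and $\hat g$ need not have the form $g_{T,\theta}$. Its excess risk is $\E\LL(\hat g)-\LL^*$. Running time counts arithmetic operations, draws of uniform or Gaussian variables, and evaluations of $f$, the pieces, the kernel $\langle\psi,\psi\rangle$, and the loss and its subgradient. We write $[k]=\{1,\dots,k\}$. Logarithms are natural, and $\tilde O$ hides logarithmic factors.

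\subsection{The examples through the lens of computation}

For a fixed $T$, problem \eqref{eq:tl} is convex. For a fixed $\theta$ and a fixed partition, as in the first two examples, it splits into one small problem per region. The joint problem is hard even when the target law is known.

\begin{prop}\label{prop:np}
Computing a minimizer of \eqref{eq:tl} is NP-hard, even for a fixed partition with two pieces per region.
\end{prop}

\begin{proof}
Take a graph on $[N]$, orient its edges, and let $v_i$ be the signed incidence vector of vertex $i$. Let $X$ be uniform on $[N]$, $Y=1$, $B=1$ and $\ell(y,t)=(1-yt)_+$. Give region $\{i\}$ two pieces, with features $\pm v_i/\sqrt N$. A transport is then a sign vector $\sigma$, and its best head has risk
$1-N^{-3/2}\|\sum_i\sigma_iv_i\|=1-2N^{-3/2}\sqrt{\operatorname{cut}(\sigma)}$.
So a minimizer gives a maximum cut.
\end{proof}

We therefore aim to match the risk of the optimal pair without finding it.

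\section{Feasibility of transfer learning in polynomial time}

\subsection{An efficient transfer procedure}

Put $\Lambda=8+4\log(A^2Bn)$ and $m=\lceil n/2\rceil$. Given a query, form a list of $2m$ inputs as follows. The first $m$ examples occupy positions $1,\dots,m$. The query goes to a uniformly random position in $\{m+1,\dots,2m\}$. The inputs of $m-1$ further examples fill the other positions. Call the list $X_1,\dots,X_{2m}$.

For a piece $u$, let $\phi_u(x)=\psi(x,f(\tau_u(x)))$ on $C_u$ and $\phi_u=0$ elsewhere. For each ordered pair of pieces define a symmetric $2m\times 2m$ matrix and its cost:
\begin{align*}
G_{uv}(s,s')&=\tfrac12\langle\phi_u(X_s),\phi_v(X_{s'})\rangle+\tfrac12\langle\phi_v(X_s),\phi_u(X_{s'})\rangle,\\
c_{uv}&=\sum_s|G_{uv}(s,s)|+\Lambda\Bigl(\sum_{s\ne s'}G_{uv}(s,s')^2\Bigr)^{1/2}.
\end{align*}

\begin{defn}[Relaxed transfer learning]\label{def:sdp}
Over $g\in[-B,B]^{2m}$, $r\ge0$ and $M\in[0,B^2]^{A\times A}$, solve
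\begin{equation}\label{eq:sdp}
\min\ \sum_{s\le m}\ell(Y_s,g_s)+r+\sum_{u,v}c_{uv}M_{uv}
\quad\text{subject to}\quad
\begin{pmatrix}r&g^\top\\ g&\frac1m\Id+\sum_{u,v}M_{uv}G_{uv}\end{pmatrix}\succeq0
\end{equation}
to additive accuracy $1$. Return the coordinate of $g$ at the position of the query.
\end{defn}

The variable $M_{uv}$ is the extent to which pieces $u$ and $v$ share a head. The cost $c_{uv}$ bounds the agreement that they could show on random labels. Nothing forces $M$ to come from a transport.

\begin{thm}\label{thm:poly}
The learner of Definition \ref{def:sdp} runs in time polynomial in $n$, $A$ and $\log B$. For every pretrained model, every target task, every $T\in\T^X$ and every $\|\theta\|\le B$,
\[
\E\LL(\hat g)\le\LL(g_{T,\theta})+4\|\theta\|\sqrt{\frac{\tr\Sigma_T+\Lambda N(T)\|\Sigma_T\|_F}{n}}+\frac{10}n .
\]
\end{thm}

We first isolate the statistical part of the argument. A \emph{penalty} is a function $\Omega:[-B,B]^{2m}\to[0,\infty]$ with $\Omega(0)=0$. It may depend on the inputs, but must be unchanged when the inputs and the coordinates of $g$ are permuted together. We call it \emph{admissible} if the following holds for all inputs and all $S\subset[2m]$ of size $m$. When $\epsilon$ has independent fair signs on $S$ and zeros elsewhere, with probability at least $1-1/(Bn)$,
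\begin{equation}\label{eq:adm}
2\langle\epsilon,g\rangle\le\Omega(g)+1\qquad\text{for all }g .
\end{equation}

\begin{lem}\label{lem:pen}
Let $\Omega$ be admissible. Suppose that a learner minimizes $\sum_{s\le m}\ell(Y_s,g_s)+\Omega(g)$ to accuracy $1$ and returns the coordinate of the query. Then for every $(T,\theta)$, with $g^*=(g_{T,\theta}(X_s))_{s\le2m}$,
\[
\E\LL(\hat g)\le\LL(g_{T,\theta})+\frac{\E\,\Omega(g^*)+4}{m}.
\]
\end{lem}

\begin{proof}
With their labels, the $2m$ points are i.i.d.\ and independent of the position of the query. Put $\ell_s=\ell(Y_s,\cdot)$, $L_1(g)=\sum_{s\le m}\ell_s(g_s)$ and $L_2(g)=\sum_{s>m}\ell_s(g_s)$. If $\bar g$ is the vector computed by the learner, then $\E L_2(\bar g)=m\,\E\LL(\hat g)$. Moreover,
\[
L_2(\bar g)\le L_1(g^*)+\Omega(g^*)+1+\Delta,
\qquad \Delta=\sup_g\{L_2(g)-L_1(g)-\Omega(g)\}.
\]
It remains to show that $\E\Delta\le3$. Exchanging points $s$ and $m+s$ preserves the law of the data. By the symmetry of $\Omega$,
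\begin{align*}
\E\Delta&=\E\sup_g\Bigl\{\sum_{s\le m}\epsilon_s\bigl(\ell_{m+s}(g_{m+s})-\ell_s(g_s)\bigr)-\Omega(g)\Bigr\}\\
&\le\sum_{S}\E\sup_g\Bigl\{\sum_{s\in S}\epsilon_s\ell_s(g_s)-\tfrac12\Omega(g)\Bigr\},
\end{align*}
where $S$ ranges over the two halves of $[2m]$. The contraction inequality, which allows an arbitrary additive function of $g$ \cite{meir}, lets us replace each $1$-Lipschitz $\ell_s(g_s)$ by $g_s$. Each supremum is then at most $1/2$ on the event \eqref{eq:adm} and at most $Bm$ off it. Hence $\E\Delta\le2(1/2+1)=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
\emph{Running time.} Comparison with the feasible point $(g,r,M)=0$ shows that we may impose $r\le Bm$. The feasible set is then bounded and convex. Since $\|G_{uv}\|_{\op}\le2m$, it contains a ball of radius inverse polynomial in $Am$ near $(g,r,M)=(0,1/2,0)$. The ellipsoid method \cite{gls} therefore solves \eqref{eq:sdp} in the stated time.

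\emph{Admissibility.} Let $\Omega(g)$ be the least value of $r+\sum c_{uv}M_{uv}$ for which $(g,r,M)$ is feasible. It is a penalty. Fix the inputs and a pair $(u,v)$, and set
\[
Q=\sum_{s\ne s'}G_{uv}(s,s')\epsilon_s\epsilon_{s'},\qquad
F=\Bigl(\sum_{s\ne s'}G_{uv}(s,s')^2\Bigr)^{1/2}.
\]
Then $\|Q\|_{L^2}\le\sqrt2F$. Bonami's inequality for polynomials of degree two gives $\|Q\|_{L^p}\le(p-1)\|Q\|_{L^2}$ for $p\ge2$ \cite{odonnell}. Take $p=\Lambda/4$. As $e\sqrt2<4$, Markov's inequality shows that $Q>\Lambda F$ has probability at most $e^{-p}\le1/(A^2Bn)$. So with probability at least $1-1/(Bn)$, we have $\epsilon^\top G_{uv}\epsilon\le c_{uv}$ for all pairs. Evaluate the matrix in \eqref{eq:sdp} on the vector $(1,-\epsilon)$. Because $M_{uv}\ge0$ and $\|\epsilon\|^2=m$,
\[
2\langle\epsilon,g\rangle\le r+1+\sum_{u,v}M_{uv}\,\epsilon^\top G_{uv}\epsilon\le r+1+\sum_{u,v}c_{uv}M_{uv}.
\]
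This proves \eqref{eq:adm}.

\emph{The cost of a transport.} Fix $(T,\theta)$. We may assume $\theta\ne0$, since $\Omega(0)=0$. Let $G_T$ be the Gram matrix of the vectors $\phi_T(X_s)$, so that $G_T=\sum_{u,v\in T}G_{uv}$. The regions of $T$ split the entries of $G_T$ into $N(T)^2$ disjoint blocks, and $G_{uv}$ is the average of one block and its transpose. By the Cauchy--Schwarz inequality over the blocks,
\[
\sum_{u,v\in T}c_{uv}\le\tr G_T+\Lambda N(T)\Bigl(\sum_{s\ne s'}G_T(s,s')^2\Bigr)^{1/2}.
\]
For $s\ne s'$, independence gives $\E\,G_T(s,s')^2=\|\Sigma_T\|_F^2$. Therefore
\[
\E\sum_{u,v\in T}c_{uv}\le\bar c:=2m\bigl(\tr\Sigma_T+\Lambda N(T)\|\Sigma_T\|_F\bigr).
\]
Let $t=\min\{\|\theta\|/\sqrt{\bar c},B^2\}$, $r=\|\theta\|^2/t$ and $M_{uv}=t\,\one\{u,v\in T\}$. Apart from the term $\Id/m$, the matrix in \eqref{eq:sdp} at $(g^*,r,M)$ is the Gram matrix of $\theta/\sqrt t$ and the vectors $\sqrt t\,\phi_T(X_s)$. This point is thus feasible, and
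\[
\E\,\Omega(g^*)\le\|\theta\|^2/t+t\bar c\le2\|\theta\|\sqrt{\bar c}+1 .
\]
Lemma \ref{lem:pen} and $m\ge n/2$ finish the proof.
\end{proof}

For comparison, we record what exhaustive search achieves. The proof is a routine union bound.

\begin{thm}\label{thm:stat}
There are an absolute constant $C$ and a learner, with no bound on its running time, such that for every pretrained model, target task and pair $(T,\theta)$,
\[
\E\LL(\hat g)\le\LL(g_{T,\theta})+C\|\theta\|\sqrt{\frac{\tr\Sigma_T+\Lambda N(T)\|\Sigma_T\|_{\op}}{n}}+C\,\frac{1+\|\theta\|\Lambda\sqrt{N(T)}}{n}.
\]
\end{thm}

\begin{proof}
Put $b_T=N(T)\log(2A)+\log(Bn)\le\Lambda N(T)$. At most $A^N$ transports have $N$ pieces, so $\sum_Te^{-b_T}\le1/(Bn)$. Let $\Omega(g)$ be the infimum of
\[
2\|\theta\|\Bigl(\sqrt{\tr G_T}+\sqrt{2b_T\|G_T\|_{\op}}\Bigr)
\]
over the pairs $(T,\theta)$ whose vector of predictions is $g$, with $\inf\emptyset=\infty$. For $G\succeq0$, the inequality of \cite{hkz} states that with probability at least $1-e^{-b}$,
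\[
\epsilon^\top G\epsilon\le\tr G+2\sqrt b\,\|G\|_F+2b\|G\|_{\op}\le\Bigl(\sqrt{\tr G}+\sqrt{2b\|G\|_{\op}}\Bigr)^2 .
\]
Since $\langle\epsilon,g\rangle\le\|\theta\|(\epsilon^\top G_T\epsilon)^{1/2}$, the penalty is admissible.

Write $\phi_s=\phi_T(X_s)$, so that $\|G_T\|_{\op}=\|\sum_s\phi_s\otimes\phi_s\|_{\op}$. For independent signs $\epsilon_s$, Rudelson's lemma \cite{rudelson}, applied in the span of these vectors, gives
$\E_\epsilon\|\sum_s\epsilon_s\phi_s\otimes\phi_s\|_{\op}\le C(\|G_T\|_{\op}\log 2m)^{1/2}$.
By symmetrization,
\[
\E\|G_T\|_{\op}\le2m\|\Sigma_T\|_{\op}+2C\bigl(\E\|G_T\|_{\op}\log2m\bigr)^{1/2}.
\]
Hence $\E\|G_T\|_{\op}\le4m\|\Sigma_T\|_{\op}+C'\Lambda$. Now apply Lemma \ref{lem:pen}.
\end{proof}

\subsection{Optimality for each pretrained model}

Let $\nu$ be a source input law. Let $f$ map $\XCal_S$ to the unit ball of $\R^K$, with mean zero and covariance $\Sigma$ under $\nu$.

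\begin{defn}[Cropping tasks]\label{def:crop}
A target input consists of a site $i\in[N]$ and $N^2$ patches in $\XCal_S$. The library has $A=N^3$ pieces: piece $(i,j)$ applies to inputs from site $i$ and selects patch $j$. Take $\psi(x,y)=y$, $B=1$ and the hinge loss. A \emph{cropping task} is a target law with $Y\in\{\pm1\}$ in which the site is uniform and each patch has law $\nu$ given the site.
\end{defn}

In a cropping task, every transport carries the target input law exactly to $\nu$, so $\Sigma_T=\Sigma$ for all $T$. Write $\mathcal E(\hat g)$ for the supremum of the excess risk over cropping tasks.

We let $N\to\infty$. The objects $f,\nu,K,n$ may depend on $N$ in any way, provided that $K,n\le N^{O(1)}$. Call the sequence \emph{explicit} if in time $N^{O(1)}$ one can compute $n$ and the spectral decomposition of $\Sigma$, evaluate $f$, and sample from $\nu$. The computational bound uses the following conjecture, stated by Brennan and Bresler \cite{bb}.

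\begin{asp}[Bipartite planted clique]\label{asp:bpc}
Let $d_1,d_2\to\infty$ be polynomially related, and let $\kappa_1=o(\sqrt{d_1})$ and $\kappa_2=o(\sqrt{d_2})$. Under the null hypothesis, a $d_1\times d_2$ matrix has independent fair signs. Under the alternative, uniformly random sets $I$ of $\kappa_1$ rows and $J$ of $\kappa_2$ columns are chosen, and the entries in $I\times J$ are set to $+1$. No randomized polynomial-time test has both error probabilities tending to zero.
\end{asp}

\begin{thm}\label{thm:lower}
Suppose that $n\ge N/\|\Sigma\|_F^2$.
\begin{enumerate}
\item[(a)] If $N\|\Sigma\|_{\op}\ge\log^9N$, then for all large $N$, every learner satisfies
\[
\mathcal E(\hat g)\ge\frac1{\log^4N}\sqrt{\frac{N\|\Sigma\|_{\op}}n}.
\]
\item[(b)] Let the sequence be explicit, with $N\|\Sigma\|_F\ge N^{\delta_0}$ for some $\delta_0>0$. Under Assumption \ref{asp:bpc}, for every $\delta>0$, every polynomial-time learner satisfies
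\[
\mathcal E(\hat g)\ge N^{-\delta}\sqrt{\frac{N\|\Sigma\|_F}n}\qquad\text{for infinitely many }N .
\]
\end{enumerate}
\end{thm}

Since $\tr\Sigma\le1$, the terms in $N$ dominate the upper bounds under these hypotheses. Thus (a) matches Theorem \ref{thm:stat} up to logarithms, and (b) matches Theorem \ref{thm:poly} up to an arbitrarily small power of $N$. Both parts come from one reduction. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\Sigma$.

\begin{lem}\label{lem:red}
Let $1\le\kappa\le k\le K$ satisfy
\begin{equation}\label{eq:cond}
n\lambda_k\ge\frac N{1+\log K},\qquad N\kappa\lambda_k\ge\log^9N .
\end{equation}
Suppose that a learner has $\mathcal E(\hat g)\le(\log N)^{-4}\sqrt{N\kappa\lambda_k/n}$. Then some test detects a planted $N\times\kappa$ block in an $N^3\times k$ sign matrix, with both error probabilities tending to zero. It runs in polynomial time if the learner does, the sequence is explicit, and $k,\kappa$ are given.
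\end{lem}

\begin{proof}
Index the rows by the pieces $(i,j)$. Under the null hypothesis put $I=J=\emptyset$. Call a probability \emph{negligible} if it is $N^{-\omega(1)}$. Set
\[
\rho=\frac1{\log N},\qquad \eta=\frac{\rho^2}{\sqrt2},\qquad
\beta^2=\frac N{n\log^3N},\qquad \gamma=\frac{\beta\eta}8\sqrt{\kappa\lambda_k}.
\]
For large $N$ we have $\mathcal E(\hat g)\le\gamma/2$ and $n\gamma^2\ge(\log^2N)/128$. In particular $1/\gamma\le N^{O(1)}$.

\paragraph{Step 1. Gaussian rows.}
Let $p_t$ be the density of $\mathcal N(t,1)$. Replace each entry $+1$ by a draw from $p_\rho$. Replace each entry $-1$ by a draw from the density proportional to $(2p_0-p_\rho)_+$, obtained by rejection from $p_0$. A fair sign becomes a variable whose total variation distance from $p_0$ is at most $\int(p_\rho-2p_0)_+$. This is negligible, because the integrand vanishes below $(\log2)/\rho$. Given $(I,J)$, we may therefore treat the result as a Gaussian matrix $Z$ with mean $\rho\one_{I\times J}$ and independent entries of unit variance.

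Below, each $\xi$ denotes fresh standard Gaussian noise. Using one such matrix, form $Z^{\pm}=(Z\pm\xi)/\sqrt2$. These two matrices are independent given $(I,J)$. A \emph{weakening} of $Z^\pm$ is a matrix $Z'=\rho Z^\pm+\sqrt{1-\rho^2}\,\xi$. It has mean $\eta\one_{I\times J}$ and independent entries of unit variance.

\paragraph{Step 2. From a weakening to $n$ examples.}
Let $e_1,\dots,e_k$ be the leading orthonormal eigenvectors of $\Sigma$, each multiplied by an independent random sign. These signs are drawn once for the whole test. Put
\[
w(z)=\bigl(\langle e_l,f(z)\rangle/\sqrt{\lambda_l}\bigr)_{l\le k}.
\]
Under $\nu$, this vector has mean zero and identity covariance, and $\|w\|^2\le1/\lambda_k$.

For $s\le n$, draw independently a uniform site $i_s$, a fair sign $Y_s$, and two patches $z^+_{sj},z^-_{sj}\sim\nu$ for each $j\le N^2$. Let $W_{ij}$ be the matrix with rows $w(z^+_{sj})-w(z^-_{sj})$, for those $s$ with $i_s=i$. The matrix $W_{ij}^\top W_{ij}$ has mean $(2n/N)\Id$. It is a sum of $n$ independent positive semidefinite matrices of norm at most $b=4/\lambda_k\le4(1+\log K)n/N$. By the matrix Chernoff bound \cite{tropp}, its norm exceeds $t=\beta^{-2}$ with probability at most $k\,(2en/(Nt))^{t/b}$, which is negligible. We may thus assume that $\beta\|W_{ij}\|_{\op}\le1$ for all $(i,j)$, and define
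\[
(\zeta_{sj})_{s:\,i_s=i}=\beta W_{ij}Z'_{ij}+\bigl(\Id-\beta^2W_{ij}W_{ij}^\top\bigr)^{1/2}\xi ,
\]
where $Z'_{ij}\in\R^k$ is row $(i,j)$ of $Z'$. Given $(I,J)$, the eigenvector signs, the sites, the labels and the patches, the $\zeta_{sj}$ are independent Gaussians of unit variance, with means
\begin{equation}\label{eq:mean}
\beta\eta\,\one\{(i_s,j)\in I\}\,\bigl\langle\one_J,\,w(z^+_{sj})-w(z^-_{sj})\bigr\rangle .
\end{equation}
Let $X_s$ have site $i_s$. Let its $j$-th patch be $z^+_{sj}$ if $Y_s\zeta_{sj}>0$, and $z^-_{sj}$ otherwise.

From now on, condition on $(I,J)$ and the eigenvector signs. The mean \eqref{eq:mean} involves only example $s$. Hence, up to negligible total variation, the pairs $(X_s,Y_s)$ are i.i.d.\ from a law $P$. The sign $Y_s$ is independent of $(i_s,z^\pm_{sj},\zeta_{sj})$, so each patch has law $\nu$ given the site. Thus $P$ is a cropping task. Under the null hypothesis, the variables $Y_s\zeta_{sj}$ are independent of $Y_s$, the site and the patches, so $Y$ is independent of $X$.

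\paragraph{Step 3. A good pair of transports under the alternative.}
Let $\theta_0=\sum_{l\in J}e_l/\sqrt{\lambda_l}$ and $\theta=\theta_0/\|\theta_0\|$. Note that $\|\theta_0\|^2\le\kappa/\lambda_k$. For independent $z^\pm\sim\nu$ put
\[
D=\langle\theta_0,f(z^+)-f(z^-)\rangle=\langle\one_J,w(z^+)-w(z^-)\rangle .
\]
Then $\E D^2=2\kappa$ and $D^2\le4\kappa/\lambda_k\le N^{O(1)}$.

For fixed $z^\pm$ and $J$, the quantity $\beta\eta D$ is a linear combination of the eigenvector signs. Its squared coefficients sum to at most $4\beta^2\eta^2/\lambda_k=O(\log^{-6}N)$. By Hoeffding's inequality, $|\beta\eta D|>1$ has negligible probability over those signs. By Markov's inequality, all but a negligible fraction of the choices of signs therefore satisfy
\begin{equation}\label{eq:trunc}
\E\bigl[D^2\one\{|\beta\eta D|\le1\}\bigr]\ge\kappa .
\end{equation}

The features of a patch of $X$ equal
$\frac12(f(z^+)+f(z^-))+\frac12Y\operatorname{sign}(\zeta)(f(z^+)-f(z^-))$.
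Given site $i$, the expectation of $Y\langle\theta,f(\text{patch }j)\rangle$ is therefore zero if $(i,j)\notin I$. If $(i,j)\in I$, it is
\[
\frac{\E\bigl[D\,(2\Phi(\beta\eta D)-1)\bigr]}{2\|\theta_0\|}\ge\frac{\beta\eta\kappa}{4\|\theta_0\|}\ge2\gamma,
\]
where $\Phi$ is the standard normal distribution function. Here we used \eqref{eq:trunc}, and the fact that $t(2\Phi(t)-1)$ is nonnegative and is at least $t^2/2$ for $|t|\le1$.

A given site has no row in $I$ with probability at most $1/e$, and these events are negatively correlated. By Chebyshev's inequality, with probability $1-o(1)$ at least half of the sites have a row in $I$. Let $T$ select such a row wherever there is one. The hinge loss equals $1-yt$ for $|t|\le1$, so $\LL^*\le\LL(g_{T,\theta})\le1-\gamma$.

\paragraph{Step 4. The test.}
Generate one validation sample from a weakening of $Z^-$. Generate $R=\lceil\gamma^{-1}\log N\rceil$ training samples from weakenings of $Z^+$, with fresh noise each time. Run the learner on each training sample with a fresh random seed, and clip its predictions to $[-1,1]$. Clipping does not increase the hinge loss. Reject the null hypothesis if one of the $R$ clipped predictors $\tilde g$ has a validation average of $Y\tilde g(X)$ of at least $\gamma/8$.

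The validation sample is independent of the predictors. By Hoeffding's inequality, all $R$ averages differ from their means by less than $\gamma/8$, except with probability $2R\exp(-n\gamma^2/128)=o(1)$. Under the null hypothesis the means are zero, so the test accepts with probability $1-o(1)$.

Under the alternative, call a run \emph{good} if $\E_P[Y\tilde g(X)]\ge\gamma/4$. By Step 3 and the guarantee of the learner, this correlation has expectation at least $\gamma/2$, up to a negligible error. It is at most $1$, so a run is good with probability $q\ge\gamma/5$.

The runs all depend on $Z^+$, and we must check that this success probability is not concentrated on rare values of $Z^+$. Let $h(Z')\in[0,1]$ be the probability of a good run given its weakening $Z'$. After centering, $Z^+$ and $Z'$ are $\rho$-correlated standard Gaussian matrices. Gaussian hypercontractivity \cite{odonnell} gives
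\[
\bigl\|\E[h(Z')\mid Z^+]\bigr\|_{L^2}\le\|h(Z')\|_{L^{1+\rho^2}}\le q^{1/(1+\rho^2)}=(1+o(1))\,q,
\]
because $\rho^2\log(1/q)\to0$. The conditional expectation has mean $q$. By Chebyshev's inequality it is at least $q/2$ with probability $1-o(1)$. Given $Z^+$ the runs are independent, and $Rq\to\infty$. So with probability $1-o(1)$ some run is good, and the test rejects.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Take $k=\kappa=1$. Since $\|\Sigma\|_F^2\le\lambda_1\tr\Sigma\le\lambda_1$, condition \eqref{eq:cond} holds. The testing problem concerns one column of length $N^3$ with $N$ planted entries. If $I'$ is an independent copy of $I$, the $\chi^2$-divergence of the alternative from the null is
\[
\E\,2^{|I\cap I'|}-1\le(1+N^{-2})^N-1\to0 .
\]
The inequality holds because each fixed $t$-element subset of $I$ lies in $I'$ with probability at most $N^{-2t}$. So no test has vanishing errors along any subsequence, and Lemma \ref{lem:red} gives the claim.

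(b) We may assume $\delta<\delta_0$. Suppose that a polynomial-time learner violates the bound for all large $N$. Choose $k$ to maximize $k\lambda_k^2$. Summing $\lambda_l^2\le k\lambda_k^2/l$ over $l$, and using $k\lambda_k\le1$, gives
\begin{equation}\label{eq:level}
\lambda_k\ge k\lambda_k^2\ge\frac{\|\Sigma\|_F^2}{1+\log K}.
\end{equation}
If $k<N^{2\delta}$ for infinitely many $N$, then $\lambda_1\ge\lambda_k\ge N^{-\delta-o(1)}\|\Sigma\|_F$ for these $N$. Part (a), applied along them, gives $\mathcal E(\hat g)\ge N^{-\delta/2-o(1)}\sqrt{N\|\Sigma\|_F/n}$. This is a contradiction.

Otherwise $k\ge N^{2\delta}$ for all large $N$. Put $\kappa=\lfloor N^{-\delta}\sqrt k\rfloor\ge1$. By \eqref{eq:level}, $\kappa\lambda_k\ge N^{-\delta-o(1)}\|\Sigma\|_F$, and both conditions in \eqref{eq:cond} hold. The learner then satisfies the hypothesis of Lemma \ref{lem:red}. The dimensions $N^3$ and $k$ are polynomially related, $N=o(\sqrt{N^3})$, and $\kappa=o(\sqrt k)$. The resulting test contradicts Assumption \ref{asp:bpc}.
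\end{proof}

\subsection{Discussion}

We now return to the examples, and to feature augmentation.

\paragraph{Which pretrained models transfer efficiently.}
The gap between Theorems \ref{thm:poly} and \ref{thm:stat} depends only on the spectrum of the features, which involves no target labels. Suppose that $\lambda_l$ is proportional to $l^{-a}$ for $l\le K$. If $a>1/2$, then $\|\Sigma\|_F\asymp\|\Sigma\|_{\op}$, and the convex program attains the rate of exhaustive search. If $0\le a<1/2$, the two norms differ by a factor of order $K^{1/2-a}$. Theorem \ref{thm:lower} shows that this factor cannot be avoided when $N$ is large.

\paragraph{Feasibility of image classification.}
The gap is already present when one only wants to beat random guessing. Keep the library of Definition \ref{def:crop}, the hinge loss and $\psi(x,y)=y$. Now take $\XCal_S=\R^K$, $f(z)=z/\max\{\|z\|,\sqrt K\}$ and $B=\sqrt K$. Call a target task with $Y\in\{\pm1\}$ \emph{well separated} if some pair $(T,\theta)$ has risk at most $0.01$ and nearly whitened features, in the sense that $\|\Sigma_T\|_{\op}\le2K^{-1}\log^2N$.

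\begin{coro}\label{cor:class}
Let $K$ and $N$ be polynomially related. On well separated tasks, an expected classification error of $0.02$ is attained with $\tilde O(K+N)$ examples, and in polynomial time with $\tilde O(K+N\sqrt K)$ examples. Under Assumption \ref{asp:bpc}, for each $\delta\in(0,1/2)$, no polynomial-time learner attains an expected error of $0.49$ on all these tasks, for all large $N$, with $n=\lfloor NK^{1/2-\delta}\rfloor$ examples.
\end{coro}

\begin{proof}
The hinge loss bounds the classification error, and $\|\Sigma_T\|_F^2\le\|\Sigma_T\|_{\op}$. So the upper bounds follow from Theorems \ref{thm:stat} and \ref{thm:poly}.

For the lower bound, take an $N^3\times K$ sign matrix with $|I|=\lceil N\log N\rceil$ and $|J|=\lfloor K^{(1-\delta)/2}\rfloor$. Form $Z$ as in Step 1 above, and put $t=\lfloor|J|/\log^4N\rfloor$. To each row, append $t-1$ standard Gaussian vectors, and mix the $t$ vectors by an orthogonal matrix whose first column has all entries $t^{-1/2}$. This gives $t$ independent Gaussian copies with identity covariance. Their mean is $\mu=\one_J/(\sqrt t\log N)$ for rows in $I$, and zero for the other rows. Here $\|\mu\|=(1+o(1))\log N$.

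Generate an example by drawing a uniform site $i$ and a fair sign $Y$, and letting patch $j$ be $Y$ times an unused copy of row $(i,j)$. By the Chernoff bound, with probability $1-o(1)$ the copies suffice for $\lfloor Nt/2\rfloor\ge(1+\lceil\log N\rceil)n$ examples. Given $(I,J)$, these are i.i.d.\ up to total variation $o(1)$. Under the null hypothesis, $Y$ is independent of $X$.

Under the alternative, with probability $1-o(1)$ all but an $o(1)$ fraction of the sites have a row in $I$. Let $T$ select one such row wherever possible, and let $\theta=\sqrt K\mu/\|\mu\|$. Then $\|\Sigma_T\|_{\op}\le(1+\|\mu\|^2)/K$. On a site with a planted row, the selected patch $z$ satisfies
\[
Y\langle\theta,f(z)\rangle=(\|\mu\|+\xi)\min\{1,\sqrt K/\|z\|\},\qquad \xi\sim\mathcal N(0,1),
\]
and this exceeds $1$ with probability $1-o(1)$. On the other sites the same formula holds with $\mu=0$. The loss is always at most $1+|\xi|$, so the risk is $o(1)$ and the task is well separated.

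A learner with expected error at most $0.49$ has error at most $0.495$ with probability at least $0.01$, by Markov's inequality. Run it on $\lceil\log N\rceil$ disjoint samples and validate on one more. Reject the null hypothesis if some validation error is below $0.498$. By Hoeffding's inequality, both error probabilities vanish. This contradicts Assumption \ref{asp:bpc}.
\end{proof}

For $K=N$, nearly perfect classification is thus possible from about $N$ examples, while in polynomial time the threshold is about $N^{3/2}$.

\paragraph{Feasibility of domain adaptation.}
Theorem \ref{thm:poly} also covers infinite classes of smooth transports. It needs no link between the transport and the input laws.

\begin{coro}\label{cor:smooth}
Fix $d,d'\ge1$ and $\alpha>0$. Let $\XCal_T=[0,1)^d$, $\XCal_S=\R^{d'}$ and $B=1$. Suppose that $z\mapsto\psi(x,f(z))$ is $1$-Lipschitz for each $x$. There is a learner running in time polynomial in $n\ge2$ such that, for every target task, every $\|\theta\|\le1$ and every map $T$ in the unit ball of the H\"older space $C^\alpha$,
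\[
\E\LL(\hat g)\le\LL(g_{T,\theta})+C_{d,d',\alpha}\sqrt{\log n}\,
\Bigl[\Bigl(\frac{\|\Sigma_T\|_F}{n}\Bigr)^{\frac{\alpha}{2\alpha+d}}+n^{-\alpha/d}+n^{-1/2}\Bigr].
\]
\end{coro}

\begin{proof}
As regions take the dyadic cubes of side at least $n^{-1/d}$. As maps take the polynomials of degree less than $\alpha$, expanded at a corner of the cube, with coefficients in $n^{-1}\mathbb Z\cap[-1,1]$. The library has size $n^{O(1)}$. For each available side length $h$, Taylor expansion gives a transport $T'$ with $h^{-d}\le n$ pieces that is uniformly within $\varepsilon=C(h^\alpha+1/n)$ of $T$. The risk changes by at most $\varepsilon$. With $v=\phi_{T'}(X)-\phi_T(X)$ we have $0\preceq\Sigma_{T'}\preceq2\Sigma_T+2\E\,v\otimes v$, so $\|\Sigma_{T'}\|_F\le2\|\Sigma_T\|_F+2\varepsilon^2$. Theorem \ref{thm:poly} bounds the excess over $\LL(g_{T,\theta})$ by
\[
C\sqrt{\log n}\,\Bigl[h^\alpha+\bigl(h^{-d}\|\Sigma_T\|_F/n\bigr)^{1/2}+n^{-1/2}\Bigr].
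\]
Take $h\asymp\max\{(\|\Sigma_T\|_F/n)^{1/(2\alpha+d)},n^{-1/d}\}$.
\end{proof}

\paragraph{Feasibility with feature augmentation.}
It is observed in \cite{cgg} that extra target features cannot increase the optimal risk. Theorem \ref{thm:poly} gives a version of this for finite samples and polynomial time. Let $f$ be a predictor with values in $[-1,1]$. Let the library contain a piece $\pi$, defined on all of $\XCal_T$, that discards the extra features. Take $\psi(x,y)=(y,\psi_0(x,y))/\sqrt2$ for any $\psi_0$ of norm at most one, and $B\ge\sqrt2$. The comparator $T=\{\pi\}$, $\theta=(\sqrt2,0)$ gives
\[
\E\LL(\hat g)\le\LL(f\circ\pi)+C\sqrt{\Lambda/n}.
\]
The possible harm from extra features and extra pieces is independent of the dimension and logarithmic in the size of the library.

\section{Conclusion}

For piecewise input transports and Hilbert space heads, the optimal risk of the three-step procedure can be approached in polynomial time for every pretrained model. Each piece costs the operator norm of the feature covariance statistically, and its Frobenius norm computationally. The efficient learner is improper and solves one convex program per query. The lower bounds concern the cropping library and the hinge loss. The computational one rests on the bipartite planted clique conjecture, and we do not know how to derive it from the ordinary conjecture. Fast rates for strongly convex losses, and the sharpness of Corollary \ref{cor:smooth}, remain open.

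\end{document}
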